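# Limited independence and the Gumbel Max-Min: a staircase of worst-case limit-laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strongest of exponentially many chains, each with $l$ independent links, has a Gumbel failure time. How early can it fail if we only know that every $k$ links are independent? We address this question for the Max-Min of a random matrix, in the geometric coupling of Eliazar, Metzler and Reuveni, with $k/l\to\kappa$. Let $q$ be the probability that a link fails before the reference time. We establish a sharp transition at $\kappa=\min\{2,4q\}$: below it the Max-Min can be moved away from the reference time, and above it the Max-Min cannot. For $q\ge1/2$ we find the exact limit of the worst-case failure probability, at each scaled time and for every $\kappa$ outside a discrete critical set. This limit is a staircase in $\kappa$, whose steps solve a Poisson moment problem. For $q<1/2$ we find the first step exactly, and obtain bounds for the others that match within a factor $\sqrt2$ in $\kappa$. When the reference time is the median, the worst-case probability of failing by that time takes the successive values $1,\,3/8,\,53/144,\dots$, with jumps at $\kappa=2,3,4,\dots$. Each value below $1$ is reached with half the independence that inclusion-exclusion requires.

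## I. Introduction

The *Max-Min* of a matrix is the largest of its row minima, and the *Min-Max* is the smallest of its column maxima. In reliability engineering these are the failure times of series-parallel and parallel-series systems. For independent and identically distributed (IID) entries, their limit-laws go back to Chernoff and Teicher [1].

Eliazar, Metzler and Reuveni [2] considered $c$ rows and $l$ columns, with $c$ growing geometrically in $l$. They showed that the scaled row minima converge to a Poisson process, and deduced a Gumbel limit-law for the Max-Min. Their result asks very little of the entries' distribution. However, it asks that exponentially many entries be jointly independent, although each chain involves only $l$ of them. This paper determines what remains when the entries are only *$k$-wise independent*.

At a fixed time, the survival of the system is the "tribes" Boolean function. The closest earlier work is that of Benjamini, Gurel-Gurevich and Peled [3, Theorems 11–13], who took $c=2^l$ and proved three results:

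- The independence needed to retain the threshold lies between a positive multiple of $l$ and $2l$.
- The condition $k/l\to\infty$ suffices to retain the limiting probability at the threshold.
- For $k=jl$, the possible values of that probability lie in an interval of length at most $2/(j/2)!$.

Order-of-magnitude bounds are known for read-once formulas [4] and for general disjunctive normal forms [5]. The case of a single chain is studied in [3, 6, 7]. A parity example, recorded in [8, Theorem 13], shows that $(2l-1)$-wise independent fair bits can break all chains with probability at least $1/2$.

The guarantees of [3] use the fact that $jl$-wise independent links make $j$-wise independent chains. This fixes $j$ moments of the number of surviving chains, at a price of $l$ per moment. We show that the true price is lower. Past an initial threshold, a pair of moments costs at most $2ql$, where $q$ is the failure probability of a link. For $q\ge1/2$ we construct matrices showing that this price is exact. Together, these results give the worst-case limit-law itself. We also show that the constant $2$ in the first result of [3] is sharp.

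Section II presents the setting and the results on the number of surviving chains. Sections III and IV treat the Max-Min and the Min-Max. Section V gives an application, section VI discusses the mechanism and the limitations, and section VII concludes. The proofs are in the Appendix.

## II. Bedrock

Let $\mathbf T=(T_{i,j})$ be a $c\times l$ random matrix, where $T_{i,j}$ is the failure time of link $j$ in chain $i$. The entries share a continuous distribution function $F$, and $\bar F=1-F$. We call $\mathbf T$ *admissible* if every $k$ of its entries are independent.

Fix a reference time $t_*$ at which $0<F(t_*)<1$, and at which $F$ has a positive finite derivative $f(t_*)$. Set
$$q=F(t_*),\qquad p=1-q,\qquad \bar\eta=p/f(t_*).$$
Unless stated otherwise, limits are taken as $l\to\infty$ with
$$c\,p^{\,l}\to1,\qquad k/l\to\kappa\in(0,\infty).\tag{1}$$
The first condition is the geometric coupling of [2].

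Fix a real $x$. Let $N$ be the number of chains that survive past the time $t_*+\bar\eta x/l$, and set $\lambda=e^{-x}$. Note that $c\,\bar F(t_*+\bar\eta x/l)^l\to\lambda$. So, for IID entries, $N$ converges in law to a Poisson random variable $Z$ with mean $\lambda$.

For $m\ge1$, let $\mathcal M_m(\lambda)$ be the set of probability laws $\nu$ on $\mathbb N=\{0,1,2,\dots\}$ such that
$$\sum_n\binom nj\nu(n)=\frac{\lambda^j}{j!}\quad(j<m),\qquad \sum_n\binom nm\nu(n)\le\frac{\lambda^m}{m!}.\tag{2}$$
These laws share $m$ moments with $Z$, except that part of the last moment may have escaped to infinity. Finally, set
$$\kappa_c=\min\{2,4q\}.$$

**Proposition 1.** *Let $r\ge1$ be an integer, and let $\kappa>\max\{\kappa_c,2rq\}$. For every sequence of admissible matrices, $N$ is tight and all its subsequential limit-laws belong to $\mathcal M_{2r}(\lambda)$.*

For example, take $q=1/2$ and $\kappa=2.01$. The chains need not be $3$-wise independent, and yet four Poisson moments are imposed.

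For the converse, let $b$ be the least positive integer with $p^b\le1/2$, and set $\alpha=(1-p^b)/b$. Then
$$\alpha=q\quad\text{if }q\ge\tfrac12,\qquad\qquad q/\sqrt2<\alpha<q\quad\text{if }q<\tfrac12.\tag{3}$$
Indeed, $\alpha/q$ is the average of $1,p,\dots,p^{b-1}$, which is at least $p^{(b-1)/2}>1/\sqrt2$.

**Proposition 2.** *Let $m\ge1$ be an integer, and let $\kappa<(m+1)\alpha$. Every law in $\mathcal M_m(\lambda)$ is the limit-law of $N$ for some sequence of admissible matrices.*

In particular, if $q\ge1/2$ and $\max\{2,2rq\}<\kappa<(2r+1)q$, then the set of possible limit-laws of $N$ is exactly $\mathcal M_{2r}(\lambda)$.

## III. Max-Min

The strongest chain fails at time $\wedge_{\max}=\max_i\min_jT_{i,j}$. We first ask whether this time can be moved below the reference time.

**Proposition 3.** *Fix a time $t$ with $0<F(t)<q$.*

1. *If $\kappa<\min\{2,4F(t)\}$, then there are $\delta>0$ and admissible matrices with $\Pr(\wedge_{\max}\le t)\ge1-e^{-\delta l}$ for all large $l$.*
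2. *If $\kappa>\min\{2,4F(t)\}$, then $\Pr(\wedge_{\max}\le t)\to0$ for every sequence of admissible matrices.*

Thus, for $\kappa<\kappa_c$, the worst-case location of the Max-Min is the $\kappa/4$-quantile of the links. For $\kappa>\kappa_c$ it is $t_*$. When $q>1/2$, the worst-case quantile jumps from $1/2$ to $q$ at $\kappa=2$.

We turn to the fluctuations. Define the *worst-case failure probability*
$$W_l(x)=\sup_{\mathbf T\text{ admissible}}\Pr\Big(\wedge_{\max}\le t_*+\frac{\bar\eta}{l}\,x\Big).\tag{4}$$
The event in Eq. (4) is $\{N=0\}$. For IID entries its probability tends to the Gumbel value $\exp(-e^{-x})$. For $r\ge1$ define
$$B_r(\lambda)=\inf\big\{\mathbf E\,U(Z):\ U\text{ a polynomial},\ \deg U\le2r,\ U(0)=1,\ U\ge0\text{ on }\mathbb N\big\}.\tag{5}$$
This is a discrete moment problem of the kind studied by Prékopa [9].

**Proposition 4.** *For every real $x$ the following hold.*

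1. *If $\kappa<\kappa_c$, then $W_l(x)\to1$.*
2. *Let $q\ge1/2$. If $\kappa>2$ and $\kappa/(2q)$ is not an integer, then*
$$W_l(x)\to B_r(e^{-x}),\qquad r=\Big\lfloor\frac{\kappa}{2q}\Big\rfloor.\tag{6}$$
3. *Let $q<1/2$ and $r\ge2$. Then $\limsup W_l(x)\le B_r(e^{-x})$ if $\kappa>2rq$, and $\liminf W_l(x)\ge B_r(e^{-x})$ if $\kappa<(2r+2)\alpha$. In particular, $W_l(x)\to B_2(e^{-x})$ for $4q<\kappa\le3\sqrt2\,q$.*

From the reference time onward the steps are explicit:
$$B_r(e^{-x})=\sum_{j=0}^{2r}\frac{(-1)^j}{j!}e^{-jx}\qquad(x\ge0).\tag{7}$$
At $x=0$ this is the probability that a random permutation of $2r$ objects has no fixed point. As $x\to-\infty$, $B_r(e^{-x})$ is of exact order $e^{rx}$. So the doubly exponential Gumbel tail of early failures is replaced by an exponential tail. Both facts are proved in Appendix A.

## IV. Min-Max

Now let $l$ data items be stored on $c$ backup copies. The first item is lost at time $\vee_{\min}=\min_j\max_iT_{i,j}$. In place of Eq. (1), let $c\to\infty$ with
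$$l\,F(t_*)^c\to1,\qquad k/c\to\kappa\in(0,\infty).\tag{8}$$
Set $\eta=F(t_*)/f(t_*)$.

**Proposition 5.** *In the limit of Eq. (8), the conclusions of proposition 4 hold for*
$$\sup_{\mathbf T\text{ admissible}}\Pr\Big(\vee_{\min}\ge t_*-\frac{\eta}{c}\,x\Big),$$
*with $p=F(t_*)$ and $q=\bar F(t_*)$ throughout, including in the definitions of $\kappa_c$ and $\alpha$.*

Here the staircase describes the largest possible survival probability. It is fully determined, off the critical values, for reference times at or below the median.

## V. Application

Entries that are $k$-wise independent arise in pseudo-random simulation, where the cost of the generator grows with $k$. Proposition 4 specifies which $k$ is needed for a given guarantee.

Consider $c=2^l$, so that $t_*$ is the median. Table 1 compares the limit of $W_l(0)$ with the inclusion-exclusion bound for $\lfloor\kappa\rfloor$-wise independent chains.

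| Independence | Inclusion-exclusion bound | Exact worst case |
|---|---|---|
| $0<\kappa<2$ | $1$ | $1$ |
| $2<\kappa<3$ | $1/2$ | $3/8=0.375$ |
| $3<\kappa<4$ | $1/2$ | $53/144\approx0.368056$ |
| $4<\kappa<5$ | $3/8$ | $2119/5760\approx0.367882$ |

**Table 1.** Limiting probability of failure by the median time. The IID value is $1/e\approx0.367879$.

Let $r<\kappa<r+1$ with $r\ge2$. By proposition 1 and the Bonferroni inequalities, all limit points of this probability lie in $[B_r(1)-1/(2r)!,\,B_r(1)]$. Both $1/e$ and $B_r(1)$ occur. Hence the spread of the possible limits lies between $1/(2r+2)!$ and $1/(2r)!$, compared with the upper bound $2/(r/2)!$ of [3].

Since $B_r(1)>1/e$ for every $r$, no finite $\kappa$ guarantees the Gumbel law itself, whatever the reference time. So the sufficient condition $k/l\to\infty$ is also necessary.

## VI. Discussion

The indicator that a chain survives is a polynomial of degree $l$ in the links' indicators. In mean square, it is very close to a polynomial of degree about $ql$. Two separate costs follow.

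The first cost is paid once. One must certify that, under the unknown joint law, the sum of the approximations is still close to $N$. This is a second-moment computation, and it requires $\kappa>\kappa_c$. The second cost is paid per moment: after certification, one works only with the approximations, and each pair of moments costs $2ql$.

For $q\le1/2$, the first cost already covers four moments. This is why the second-moment step $B_1$, with $B_1(1)=1/2$, is missing from the last column of Table 1. For $q>1/2$ that step does appear, on $2<\kappa<4q$.

The results have the following limitations. The worst case is pointwise, so the extremal matrices may depend on $x$. The critical values of $\kappa$ are not treated. For $q<1/2$ the later jumps are not located exactly. Also, we do not determine the value of $\kappa$ at which an odd moment becomes forced. This last question does not affect $W_l$, because an additional odd moment never lowers the largest possible mass at zero (Lemma 1).

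## VII. Conclusion

Under $k$-wise independence, the Max-Min is guaranteed to keep its IID location when $k/l$ tends to a value above $\min\{2,4q\}$, and it can lose this location below that value. For reference times at or above the median, the worst-case failure probability then descends toward the Gumbel law through the functions $B_r(e^{-x})$, with the later jumps at the multiples of $2q$. Mirror statements hold for the Min-Max.

## Appendix

### A. General results

**Reduction to bits.** Given a time $t$, possibly depending on $l$, set $X_{i,j}=\mathbf 1\{T_{i,j}>t\}$ and $p_l=\bar F(t)$. An admissible matrix yields $k$-wise independent bits with mean $p_l$. Conversely, given such bits, draw the $T_{i,j}$ independently from $F$ conditioned on the indicated side of $t$. The resulting matrix is admissible. So it suffices to work with bits.

We write $\mathbf E$ for expectation under IID bits, and $\mathbf E'$ for expectation under a given $k$-wise independent law. The *degree* of a function is its degree as a multilinear polynomial. Thus $\mathbf E'=\mathbf E$ on functions of degree at most $k$.

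Call $g$ *invisible* if $\mathbf E[gP]=0$ whenever $\deg P\le k$. A product of more than $k$ centered functions of disjoint sets of bits is invisible, since a monomial of degree at most $k$ misses one of the sets. If $\varrho\ge0$ and $\varrho-1$ is invisible, then $\varrho$ is the density of a $k$-wise independent law with the correct marginals.

For a single row, let $A$ be the product of its bits, $w$ its number of zeros, and $\mu=\mathbf EA=p_l^{\,l}$. The all-ones row is denoted $\mathbf 1$. For a row function $g$, let $g_i$ be its value on row $i$, and let $\sigma_j(g)$ be the $j$th elementary symmetric polynomial in $g_1,\dots,g_c$. Thus $N=\sum_iA_i$.

Partition a row into blocks $B$, and set $\phi_B=p_l^{-|B|}\prod_{j\in B}X_j-1$. These variables are independent and centered. The variable $\phi_B$ takes the values $-1$ and $v_B=p_l^{-|B|}-1$, and its variance is $v_B$. For a set $S$ of blocks write $\phi_S=\prod_{B\in S}\phi_B$. Let $Y$ be the number of blocks of an IID row that contain a zero. Then
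$$A=\mu\sum_S\phi_S,\qquad \mu\sum_{|S|\le d}\ \prod_{B\in S}v_B=\Pr(Y\le d).\tag{9}$$
The second identity holds because $\mu\prod_{B\in S}v_B$ is the probability that exactly the blocks in $S$ contain a zero.

**Lemma 1.** *For $r\ge1$,*
$$\sup_{\nu\in\mathcal M_{2r}(\lambda)}\nu(0)=\sup_{\nu\in\mathcal M_{2r+1}(\lambda)}\nu(0)=B_r(\lambda).$$
*Moreover, Eq. (7) holds, and $B_r(\lambda)$ is of exact order $\lambda^{-r}$ as $\lambda\to\infty$.*

*Proof.* The first assertion is moment duality; compare [6, 9]. Let $U$ be as in Eq. (5). Its coefficient of $n^{2r}$ is non-negative. So every $\nu\in\mathcal M_{2r}(\lambda)$ satisfies $\nu(0)\le\sum_nU(n)\nu(n)\le\mathbf EU(Z)$. As $\mathcal M_{2r+1}\subset\mathcal M_{2r}$, both suprema are at most $B_r(\lambda)$.

Conversely, let $\mathcal K$ be the convex cone of moment vectors, of orders $0,\dots,2r+1$, of finitely supported non-negative measures on $\mathbb N$. The moment vector $y_Z$ of $Z$ is interior to $\mathcal K$. Otherwise, separation would give a nonzero polynomial $U\ge0$ on $\mathbb N$ with $\mathbf EU(Z)\le0$.

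For $y\in\mathcal K$, let $g(y)$ be the supremum of the mass at $0$ among such measures with moments $y$. The function $g$ is finite, concave and positively homogeneous. A supergradient at $y_Z$ therefore gives a polynomial $U$ of degree at most $2r+1$, with $U(n)\ge\mathbf 1\{n=0\}$ on $\mathbb N$ and $\mathbf EU(Z)=g(y_Z)$.

If $\deg U=2r+1$, then its leading coefficient is positive, so $U$ has a negative root $-a$. Dividing $U$ by $1+n/a$ lowers its degree, preserves $U(0)$ and non-negativity, and does not increase $U$ on $\mathbb N$. After also dividing by $U(0)\ge1$, we obtain $g(y_Z)\ge B_r(\lambda)$. This proves the first assertion.

For $\lambda\le1$, retain each fixed point of a uniform permutation of $2r$ objects with probability $\lambda$. The number retained has a law in $\mathcal M_{2r}(\lambda)$, whose mass at $0$ is $\sum_{j\le2r}(-\lambda)^j/j!$. The polynomial $U(n)=\prod_{j=1}^{2r}(1-n/j)=\sum_{j\le2r}(-1)^j\binom nj$ gives the matching upper bound. This proves Eq. (7).

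For large $\lambda$, the choice $U(n)=(1-n/\lambda)^{2r}$ gives $B_r(\lambda)=O(\lambda^{-r})$. For the lower bound put $h=\lceil\sqrt\lambda\rceil$, and interpolate any $U$ from Eq. (5) at the nodes $\lfloor\lambda\rfloor+s+jh$, $0\le j\le2r$. For $0\le s<h$, the Lagrange coefficients at $0$ are $O(\lambda^r)$, and each node has Poisson probability of order $1/h$. Averaging over $s$ gives $1=U(0)\le O(\lambda^r)\,\mathbf EU(Z)$. ∎

### B. Proof of proposition 1

Here $p_l\to p$ and $c\mu\to\lambda$. Take $d=\lceil(q+\varepsilon)l\rceil$. For a sufficiently small $\varepsilon>0$ and all large $l$, we have $d\le l$ and $2rd\le k$, and either $k\ge2l$ or $k\ge4d+1$.

**Step 1: approximating one chain.** Use blocks of size one, and set
$$a=\frac{\mu}{\Pr(Y\le d)}\sum_{|S|\le d}\phi_S,\qquad \xi=a-A.$$
The square of $a$ is the polynomial behind the single-chain bound of [3, Theorem 23].

By Eq. (9), $a(\mathbf 1)=1$ and $\mathbf Ea=\mathbf Ea^2=\mu(1+\tau)$, where $\tau=1/\Pr(Y\le d)-1$. By Hoeffding's inequality, $\tau$ is exponentially small in $l$. The function $\xi$ vanishes at $\mathbf 1$ and equals $a$ elsewhere. Hence
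$$\xi^2=a^2-A,\qquad \xi^2\le wa^2\le l\,\xi^2,\qquad \mathbf E\xi=\mathbf E\xi^2=\mu\tau.\tag{10}$$

**Step 2: the errors are small under $\mathbf E'$.** We claim that
$$\mathbf E'\sum_i\xi_i^2\to0,\qquad \mathbf E'\Big(\sum_i\xi_i\Big)^2\to0.\tag{11}$$
If $k\ge2l$, every pair of rows has its IID law. Both quantities are then at most $c\mu\tau+(c\mu\tau)^2$.

Suppose instead that $k\ge4d+1$. Since $\deg(wa^2)\le2d+1$, the first quantity is at most $c\,\mathbf E[wa^2]\le lc\mu\tau\to0$. For the second, put $g=a-a^2$ and $S_j=\sum_{i\ne j}a_i$. From $\xi=g+\xi^2$ we obtain
$$\sum_{i\ne j}\xi_i\xi_j=\sum_{i\ne j}g_ig_j+2\sum_j\xi_j^2S_j+\sum_{i\ne j}(\xi_i^2-2a_i^2)\xi_j^2.$$
The last sum is non-positive. Using Eq. (10) and $2S_j\le1+S_j^2$,
$$\sum_{i\ne j}\xi_i\xi_j\le\sum_{i\ne j}g_ig_j+\sum_jw_ja_j^2(1+S_j^2).$$
The right side has degree at most $4d+1$, so its mean can be computed under the IID law. The first sum has mean zero, as $\mathbf Eg=0$. The second has mean at most $lc\mu\tau(1+\mathbf ES_1^2)$, where $\mathbf ES_1^2\le c\,\mathbf Ea^2+(c\,\mathbf Ea)^2=O(1)$. This proves Eq. (11).

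**Step 3: passing to the limit.** As $\mathbf E'N\le c\,\mathbf Ea^2=O(1)$, the variable $N$ is tight. Pass to a subsequence along which $N$ converges in law to $N_\infty$.

For every integer $s\ge1$ we have $\sum_ia_i^s=N+\sum_i\xi_i^s$, and the last sum tends to zero in probability by Eq. (11). Newton's identities then give
$$\sigma_j(a)-\binom Nj\to0\quad\text{in probability, for each fixed }j.\tag{12}$$
For $i,j\le r$, the product $\sigma_i(a)\sigma_j(a)$ has degree at most $2rd\le k$. Sorting its terms by the number $s$ of shared rows, and using $c\,\mathbf Ea=c\,\mathbf Ea^2\to\lambda$, we get
$$\mathbf E'[\sigma_i(a)\sigma_j(a)]\to\sum_{s=0}^{\min\{i,j\}}\frac{\lambda^{i+j-s}}{s!\,(i-s)!\,(j-s)!}=\mathbf E\Big[\binom Zi\binom Zj\Big].\tag{13}$$
Eqs. (12)–(13) and Fatou's lemma yield $\mathbf EP(N_\infty)^2\le\mathbf EP(Z)^2$ for every polynomial $P$ of degree at most $r$.

So the functional $L(R)=\mathbf ER(Z)-\mathbf ER(N_\infty)$, defined for $\deg R\le2r$, is non-negative on squares, and $L(1)=0$. By Cauchy–Schwarz, $L(n^{2j})=0$ implies $L(n^{j+i})=0$ for $0\le i\le r$. Applying this successively for $j=0,1,\dots,r-1$ gives $L(n^s)=0$ for all $s\le2r-1$. Also $L(n^{2r})\ge0$. These are the conditions of Eq. (2) with $m=2r$. ∎

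### C. Proof of proposition 2

We reweight the IID law so that $N$ has nearly the desired law, and then restore exact $k$-wise independence. Restoring independence by removing low-degree components is a known idea [10]. Here the correction must be uniformly small, although $k$ is unbounded.

Fix $\nu\in\mathcal M_m(\lambda)$ and $\varepsilon\in(0,1)$. Constants may depend on these, but not on $l$.

**Step 1: reweighting.** Let $\beta$ be the binomial law of $N$ under IID bits. Its masses and moments converge to those of $Z$. Let $\Delta\ge0$ be the slack in the inequality of Eq. (2). Let $\nu_K$ be the restriction of $\nu$ to $[0,K]$, plus a mass $\Delta/\binom Km$ at $K$. As $K\to\infty$, we have $\|\nu_K-\nu\|_1\to0$, and the moments of $\nu_K$ of orders $0,\dots,m$ converge to those of $Z$.

There is a unique signed measure $\chi$ on $\{0,\dots,m\}$ for which
$$\nu'=\varepsilon\beta+(1-\varepsilon)\nu_K+\chi$$
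has the same moments of orders $0,\dots,m$ as $\beta$. It is arbitrarily small when $K$ and $l$ are large. Fix $K$ so that $\|\nu_K-\nu\|_1\le\varepsilon$, and so that $|\chi(n)|\le\varepsilon\beta(n)/2$ for all $n$ and all large $l$. Then $\|\nu'-\nu\|_1\le4\varepsilon$, and the ratio $\psi=\nu'/\beta$ satisfies $\varepsilon/2\le\psi\le C$.

Set $u=A-\mu$. The functions $\sigma_j(u)$ are orthogonal, and $\sigma_j(u)$ is a polynomial of degree $j$ in $N$. The matching of moments therefore gives
$$\psi(N)=1+\sum_{j=m+1}^{c}\psi_j\,\sigma_j(u).\tag{14}$$
We have $\mathbf E\sigma_j(u)^2=\binom cj[\mu(1-\mu)]^j\ge[c\mu(1-\mu)/j]^j$. As $k=O(l)$, Cauchy–Schwarz gives $|\psi_j|\le Cl^j$ for $j\le k$ and large $l$.

**Step 2: splitting a row.** Use $\lfloor l/b\rfloor$ blocks of size $b$, adding any leftover links to the last block. Then $\mathbf EY=(\alpha+o(1))l$. Choose $\alpha'$ with $\kappa/(m+1)<\alpha'<\alpha$, and put $d=\lfloor\alpha'l\rfloor$. Write $u=u^-+u^+$, where
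$$u^-=\mu\sum_{1\le|S|\le d}\phi_S,\qquad u^+=\mu\sum_{|S|>d}\phi_S.$$
Since $p^b\le1/2$, we have $v_B\ge1-o(1)$, and so $|\phi_B|\le(1+o(1))v_B$ uniformly in $B$. Eq. (9) gives
$$\|u^-\|_\infty\le e^{o(l)}\Pr(Y\le d),\qquad \mathbf E(u^-)^2\le\mu\Pr(Y\le d).$$
The probability $\Pr(Y\le d)$ is exponentially small, by Hoeffding's inequality. Hence there is $\delta>0$ such that, with $\theta=e^{-\delta l}$ and $l$ large,
$$\|u^-\|_\infty\le\theta^2,\qquad c\,\mathbf E(u^-)^2\le\theta^4.\tag{15}$$

Let $\sigma_{h,n}$ be the coefficient of $y^hz^n$ in $\prod_i(1+yu_i^++zu_i^-)$, so that $\sigma_j(u)=\sum_h\sigma_{h,j-h}$. If $h\ge m+1$, each term of $\sigma_{h,n}$ is a multiple of a product of at least $(m+1)(d+1)>k$ variables $\phi_B$, on disjoint blocks. So $\sigma_{h,n}$ is invisible. Also, $\sigma_j(u)$ is invisible for $j>k$. By Eq. (14), the function $\psi(N)-1-V$ is therefore invisible, where
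$$V=\sum_{j=m+1}^{k}\psi_j\sum_{h=0}^m\sigma_{h,j-h}.\tag{16}$$

**Step 3: $V$ is small outside a very rare event.** Let $G$ be the event that each of
$$N,\qquad \theta^{-2}\Big|\sum_iu_i^-\Big|,\qquad \theta^{-4}\sum_i(u_i^-)^2$$
is at most $l^3$. We use two elementary bounds: $\mathbf Ee^{\zeta}\le e^{2\mathbf E\zeta}$ for $0\le\zeta\le1$, and $\mathbf Ee^{\pm\zeta}\le e^{\mathbf E\zeta^2}$ for centered $\zeta$ with $|\zeta|\le1$. By Eq. (15) and the independence of the rows, the three variables have bounded exponential moments. Hence $\Pr(G^c)\le Ce^{-l^3}$.

On $G$, for large $l$,
$$\Big|\sum_iu_i^-\Big|\le\theta,\qquad \sum_i(u_i^-)^2\le\theta^2,\qquad \Big|\sum_iu_i^+\Big|\le3l^3,\qquad \sum_i(u_i^+)^2\le5l^3.$$
The last two bounds use $\sum_iu_i=N-c\mu$ and $\sum_iu_i^2\le N+c\mu^2$.

As in [11], we control symmetric polynomials through the first two power sums. For complex $\zeta$ we have $|1+\zeta|\le\exp(\operatorname{Re}\zeta+|\zeta|^2/2)$. So, on $G$, the product defining $\sigma_{h,n}$ has modulus at most $e^6$ when $|y|=l^{-3}$ and $|z|=1/\theta$. Cauchy's estimate gives $|\sigma_{h,n}|\le e^6l^{3h}\theta^n$. Consequently
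$$\sup_G|V|\le C\,l^{4m}\sum_{j>m}(l\theta)^{j-m}\to0.\tag{17}$$
On the whole space $|\sigma_{h,n}|\le(2c)^{h+n}$. Since $c=e^{O(l)}$, this gives $\|V\|_\infty\le e^{O(l^2)}$.

**Step 4: the density.** Let $\Pi$ be the orthogonal projection onto the functions of degree at most $k$. Its range has an orthonormal basis of at most $(cl+1)^k$ products of standardized bits, each bounded by $C^k$. So $\|\Pi g\|_\infty\le e^{O(l^2)}\mathbf E|g|$ for every $g$. Define
$$\varrho=\psi(N)-V\mathbf 1_G-\Pi(V\mathbf 1_{G^c}).$$
Then $\Pi\varrho=\Pi(\psi(N)-V)=1$, so $\varrho-1$ is invisible. The last term of $\varrho$ is uniformly at most $e^{O(l^2)-l^3}$ in absolute value. With Eq. (17), this gives $\|\varrho-\psi(N)\|_\infty\to0$.

As $\psi\ge\varepsilon/2$, the function $\varrho$ is positive for large $l$. It is thus the density of a $k$-wise independent law, under which the law of $N$ is within $4\varepsilon+o(1)$ of $\nu$ in $\ell^1$. Letting $\varepsilon\to0$ sufficiently slowly with $l$ completes the proof. ∎

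### D. Proof of proposition 3

In this subsection only, write $p=\bar F(t)$ and $q=F(t)$ for the fixed time $t$. Then $\mu=p^l$ and $c\mu\to\infty$.

**Part 2.** If $k\ge2l$, the $A_i$ are pairwise independent with mean $\mu$, and Chebyshev's inequality applies. If $\kappa>4q$ and $q<1/2$, take $a$ as in Step 1 of Appendix B, with $4d+1\le k$. By Eq. (10), $a^2-wa^2\le A\le a^2$. Hence
$$\mathbf E'N\ge c\mu(1-l\tau),\qquad \mathbf E'N^2\le c\mu(1+\tau)+(c\mu)^2(1+\tau)^2.$$
Therefore $\Pr(N\ge1)\ge(\mathbf E'N)^2/\mathbf E'N^2\to1$.

Part 1 rests on the next lemma. Its proof uses a zero of high multiplicity, in the spirit of [12].

**Lemma 2.** *Let $0<\gamma<\min\{1,2q\}$ and $D=\lfloor\gamma l\rfloor$. There is $\delta>0$, independent of $l$, such that every row function $P$ of degree at most $D$ satisfies $|\mathbf E[AP]|\le e^{-\delta l}\,\mathbf E|P|$.*

*Proof.* Put $s=\min\{1,q/p\}$ and $H(z)=\mathbf E\big[P\cdot(spz/q)^w\big]$. Then $H(0)=\mathbf E[AP]$, which we may assume is nonzero. Since $sp/q\le1$, we have $|H|\le\mathbf E|P|$ on the unit circle.

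A monomial of degree $j$ contributes $p^l(1+sz)^{l-j}$ to $H$. Hence
$$H(z)=H(0)\,(1+sz)^{l-D}\prod_{j=1}^D(1-\zeta_jz)\tag{18}$$
for some complex numbers $\zeta_j$, possibly zero.

As $2s/(1+s)=\min\{1,2q\}$, we can choose $\rho\in(0,1)$ with $\gamma<2\rho s/(1+\rho s)$. For $|\zeta|\le1$ set
$$\Phi(\zeta)=1-\operatorname{Re}\frac{1-\rho\zeta}{1+\rho\zeta}=\sum_{n\ge1}\Phi_n\operatorname{Re}\zeta^n,\qquad \Phi_n=-2(-\rho)^n.$$
Then $\Phi\le1$ and $\Phi(-s)=-2\rho s/(1-\rho s)$. For a small fixed $\varepsilon>0$,
$$d\omega=\Big(1+2\varepsilon\sum_{n\ge1}n\Phi_n\cos n\vartheta\Big)\frac{d\vartheta}{2\pi}$$
is a probability measure on the circle $z=e^{i\vartheta}$.

The Fourier series of the logarithm gives $\int\log|1-\zeta z|\,d\omega=-\varepsilon\Phi(\zeta)\ge-\varepsilon$ for $|\zeta|\le1$. The same lower bound holds for $|\zeta|>1$, since $|1-\zeta z|=|\zeta|\,|1-z/\bar\zeta|$ on the circle. By Eq. (18),
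$$\log\frac{\mathbf E|P|}{|H(0)|}\ge\int\log\frac{|H|}{|H(0)|}\,d\omega\ge\varepsilon\Big[(l-D)\frac{2\rho s}{1-\rho s}-D\Big]\ge\varepsilon\,\frac{2\rho s-\gamma(1+\rho s)}{1-\rho s}\,l.$$
The coefficient of $l$ is positive. ∎

**Part 1.** Choose $\gamma$ with $\kappa/2<\gamma<\min\{1,2q\}$, and put $\theta=e^{-\delta l}$. By Lemma 2 and the Hahn–Banach theorem, there is a row function $g$ with $\|g\|_\infty\le\theta$ such that $\mathbf E[gP]=\mathbf E[AP]$ whenever $\deg P\le D$. Set
$$h=\frac{A-g}{1-g(\mathbf 1)}.$$
Then $h(\mathbf 1)=1$, and $|h|\le\theta/(1-\theta)$ elsewhere. Moreover, $h$ is orthogonal to all row functions of degree at most $D$. So, with blocks of size one, it is a combination of the $\phi_S$ with $|S|>D$. This function takes the role that parity plays in the example of [8].

Let $\Theta=-1$ with probability $1-\theta$, and $\Theta=(1-\theta)/\theta$ with probability $\theta$. For large $l$, both values make $1+\Theta h$ a probability density relative to the IID law of a row. Draw $\Theta$, and then draw the rows independently with this density. Since $\Theta$ has mean zero, the joint density is
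$$1+\sum_{j\ge2}\mathbf E[\Theta^j]\,\sigma_j(h).$$
Each $\sigma_j(h)$ with $j\ge2$ is invisible, because $2(D+1)>k$ for large $l$. So the law is $k$-wise independent. When $\Theta=-1$, the row density vanishes at $\mathbf 1$, and no chain survives. Hence $\Pr(\wedge_{\max}\le t)\ge1-\theta$. ∎

### E. Proofs of propositions 4 and 5

If $\kappa<\kappa_c$, choose $t$ with $\kappa/4<F(t)<q$. For large $l$ we have $t<t_*+\bar\eta x/l$. So part 1 of proposition 3 gives $W_l(x)\to1$.

If $\kappa>\max\{\kappa_c,2rq\}$, apply proposition 1 to matrices that come within $1/l$ of the supremum in Eq. (4). With Lemma 1, this gives $\limsup W_l(x)\le B_r(\lambda)$.

If $\kappa<(2r+2)\alpha$, apply proposition 2 with $m=2r+1$. With Lemma 1, this gives $\liminf W_l(x)\ge B_r(\lambda)$.

Together with Eq. (3), the last two bounds yield parts 2 and 3 of proposition 4.

Proposition 5 is proposition 4 applied to the matrix $-\mathbf T^{\mathsf T}$, with the reference time $-t_*$. The Max-Min of that matrix is $-\vee_{\min}$. ∎
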